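# How Much Can Momentum Help Online Associative Memory? A Sharp Random-Query Limit for Fixed Rules on Nearly Collinear Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an online associative memory can learn nearly collinear keys when it may combine its past delta-rule corrections with arbitrary constant scalar weights. The target is noiseless, the keys come from a fixed nondegenerate dictionary shrunk to separation $\varepsilon\to0$, and the reconstruction error is read after a geometric number of tokens with mean $\rho$. Let $\kappa=\varepsilon^{-2}$ and $\tau=(2/\pi^2)\log^2\kappa/\log\log\kappa$. Under independent access, every such rule has risk at least $1-e^{-\tau/\rho}-o(1)$ from a unit error orthogonal to the keys' common direction. After one initial projection, an explicit rule attains this bound for all $\rho$ at once when the keys spread isotropically, which includes two keys. For other dictionaries it attains the optimal learning time up to a constant. In the same setting we find the optimal learning time of rules of order $p$, up to constants independent of $p$. For fixed $p$ it is of order $\kappa^{1/p}$, so third-order momentum already beats square-root acceleration. Without the initial projection, no order beats $\sqrt\kappa$ from the worst initial error. Under any irreducible Markov access, per token or in continuous time, we prove that learning time $O(\log^2\kappa)$ is achievable after the same projection.

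## 1 Introduction

A fast-weight memory $W$ answers a key $k$ with $Wk$. When the pair $(k,v)$ arrives, the delta rule adds a multiple of the correction $U=(v-Wk)k^\top$ (Schlag et al., 2021). Titans and MDN first pass this correction through a momentum buffer (Behrouz et al., 2025; Huang et al., 2026):
$$M^+=\eta M+\theta U,\qquad W^+=W+M^+ .$$

Anonymous (2027) compares such rules on keys at angle of order $\varepsilon$, by their error at a random query time. These keys share one strong direction, which is easy to learn, and differ along weak directions, which are hard. For two keys and $\rho\ge1$ expected key changes, that paper shows that delta flows with gain below one remove only $O(\rho\varepsilon^2)$ of a weak error, as does its reflect–project rule. For heavy-ball flows, the supremum of the coefficient of $\varepsilon^2$ is of order $\rho^2$. With one update per token, the paper finds numerically that momentum wins and leaves the theory open.

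Each of these rules keeps at most one buffer. We allow any number, and ask:

*What is the lowest random-query risk that any constant-coefficient momentum rule can attain?*

Our main result answers this for one update per token under independent access. Put
$$\kappa=\varepsilon^{-2},\qquad L=\log\kappa,\qquad \tau=\frac{2}{\pi^2}\,\frac{L^2}{\log L}. \tag{1}$$
No such rule does asymptotically better than a memory that learns nothing about the weak directions for $\tau$ tokens and then learns everything (Theorem 3.1). After one initial projection, an explicit rule does that well when the weak covariance is isotropic (Theorem 3.2).

The mean key projector has condition number of order $\kappa$. Accelerated single-sample methods guarantee learning times of order $\sqrt\kappa$ (Liu & Wright, 2016; Jain et al., 2018), and we know of no better published guarantee for constant scalar coefficients and single samples. The exponent $1/p$ in Table 1 appears in the work of Arjevani et al. (2015) on $p$-step methods. We show that scalar coefficients attain it for every $p$ despite sampling noise, and we locate the point at which that noise ends the improvement. Appendix D discusses related work.

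**Table 1:** Expected number of updates (key changes, for flows) needed for worst-case risk $1/2$, as $\varepsilon\to0$.

| Rules | Access | Initial projection | Learning time | Result |
|---|---|---|---|---|
| fixed order $p$ | independent | yes | $\Theta(\kappa^{1/p})$ | Theorem 4.1 |
| any order | independent | yes | $\Theta(\tau)$, and $\sim\tau/\log2$ if isotropic | Corollary 3.3 |
| any order $p\ge2$ | independent | no | $\Theta(\sqrt\kappa)$ | Proposition 4.2 |
| order $\lfloor L\rfloor$, per token or flow | Markov | yes | $O(L^2)$ | Theorem 5.1 |

## 2 Preliminaries

### 2.1 Memory updates

Values satisfy $v=W_\star k$, so the rows of $W-W_\star$ evolve independently. We follow one row $f_n\in\mathbb R^d$. Token $n$ carries the unit key $k_{X_n}$ with projector $P_n$, and its correction is $-P_nf_n$.

**Definition 2.1 (Fixed rule).** A fixed rule is a real formal power series $G(z)=\sum_{j\ge1}h_jz^j$. It updates
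$$f_n=f_0-\sum_{j=1}^{n}h_j\,P_{n-j}f_{n-j}. \tag{2}$$
Its *order* is the degree of $G$ if $G$ is rational, and is infinite otherwise. The weights may be tuned to $\varepsilon$, the dictionary, the access law and the query law. They may not depend on the realized keys.

The delta rule is $G=\theta z/(1-z)$, and heavy-ball momentum is $G=\theta z/[(1-z)(1-\eta z)]$. A memory with $p-1$ momentum buffers, started at zero and mixed by constant scalars, has order at most $p$.

Let $f$ be the initial error. The *cold start* is $f_0=f$. The *matched start* spends one token on a projection, $f_0=(I-P_{-1})f$, as in Anonymous (2027, Appendix D.3.2).

### 2.2 Access model and retrieval risk

Fix $d\ge2$ and $u_1,\dots,u_K\in\mathbb R^{d-1}$. The keys are
$$k_j=\frac{(1,\varepsilon u_j)}{\sqrt{1+\varepsilon^2\|u_j\|^2}} .$$
The strong direction is $e_{\rm s}=(1,0,\dots,0)$, and vectors orthogonal to it are *weak*. Under *independent access*, the indices $X_n$ are i.i.d. with a fixed law of full support. For two equally likely keys this is the "revisit" process of Anonymous (2027, Appendix A.4.2).

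**Assumption 2.1.** The weak covariance $\Sigma=\operatorname{Cov}(u_{X_n})$ is positive definite. For Markov access it is taken under the stationary law.

This assumption holds throughout. The query comes after $N$ updates, where $N$ is independent of the keys and
$$\Pr(N=n)=(1-q)q^n,\qquad q=\frac{\rho}{1+\rho},\qquad \rho\ge1 .$$
The risk is $R(G;f)=\mathbb E\|f_N\|^2$.

The *learning time* $\rho_p$ is the infimum of those $\rho$ for which some rule of order at most $p$, with the matched start, has $R(G;f)\le\frac12$ for every unit $f$. We allow $p=\infty$, and write $\rho_p^{\rm cold}$ for the cold start.

Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on the $u_j$ and the access law unless stated otherwise. All statements concern sufficiently small $\varepsilon$.

## 3 The Optimal Retrieval Risk under Independent Access

**A lower bound for all fixed rules.** We make no assumption on the order, stability or size of the weights.

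**Theorem 3.1 (Lower bound).** *Under independent access, as $\varepsilon\to0$,*
$$R(G;w)\ \ge\ 1-e^{-\tau/\rho}-o(1),$$
*uniformly over fixed rules $G$, both starts, $\rho\ge1$, and unit weak errors $w$.*

**Mechanism.** Take the strong eigenvalue $\lambda_0$ and a weak eigenvalue $\lambda_i$ of the mean projector, and put $\delta=\lambda_i/\lambda_0$. A rule determines the function $\Psi=\delta(1+\lambda_0G)/(1+\lambda_iG)$. Finite risk makes $\Psi$ zero-free, so its average log-modulus is $\log\delta\approx-L$. Learning requires $\Psi\approx1$ at low frequencies.

Random keys pass error from the weak directions to the strong one and back. This loop stays bounded only if $\delta/\Psi$ has root-mean-square size $O(\sqrt\rho)$. For $\rho$ of order $\tau$, the band on which $|\Psi|\approx1$ therefore has relative width at most about $(\log L)/L$. A causal filter that falls by $e^{-L}$ outside so narrow a band delays its input by $\tau$.

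**A rule that attains the bound.** We build that filter.

**Construction 3.1.** Let $\lambda_0$ and $\lambda_*$ be the two largest eigenvalues of $\mathbb EP_n$, and let $\delta=\lambda_*/\lambda_0$. Put
$$G_\Psi=\frac{\Psi-\delta}{\lambda_*(1-\Psi)}, \tag{3}$$
where, with $s=(1-z)/(1+z)$,
$$\Psi(z)=\frac{1+s}{1+ms}\exp\Big(-\frac{2\ell_1}{\pi}\arctan\frac s\nu\Big),\qquad m=\frac{L^2}{\log^2L},\qquad \nu=\frac{\pi(\log L-2\log\log L)}{2L}.$$
The number $\ell_1$ is fixed by $\Psi(0)=\delta$. This rule has infinite order and does not depend on $\rho$.

**Theorem 3.2 (Attainment).** *Let $\alpha=1-\lambda_{\min}(\Sigma)/\lambda_{\max}(\Sigma)$. Under independent access and the matched start, Construction 3.1 satisfies*
$$R(G_\Psi;f)\ \le\ \frac{1-e^{-\tau/\rho}}{1-\alpha^2e^{-\tau/\rho}}+o(1),$$
*uniformly over $\rho\ge1$ and unit initial errors $f$.*

The two theorems immediately give the following.

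**Corollary 3.3 (Sharp limit).** *Under independent access and the matched start, $\rho_\infty\asymp\tau$. If $\Sigma$ is a multiple of the identity, then*
$$\inf_G\ \sup_{\|f\|=1}R(G;f)=1-e^{-\tau/\rho}+o(1),\qquad \rho_\infty\sim\frac{\tau}{\log 2}.$$

The isotropic case includes every dictionary with $d=2$, in particular $k_\pm\propto(1,\pm\varepsilon)$.

## 4 The Role of the Order and of the Start

**Theorem 4.1 (Learning time at order $p$).** *Under independent access, uniformly over integers $1\le p\le L$,*
$$\rho_p\ \asymp\ \tau_p:=p\,\kappa^{1/p}\Big(1+\frac{p}{\log(p\kappa^{1/p})}\Big).$$

Thus a constant-gain delta rule needs $\Omega(\kappa)$ tokens and heavy-ball momentum needs $\Omega(\sqrt\kappa)$, however they are tuned. Order three needs only $O(\kappa^{1/3})$. Order $\lfloor L\rfloor$ is within a constant factor of the best rule of any order.

**Mechanism.** Feedback along the strong direction differences the residual about $p$ times, and the rule sums it $p$ times. In the strong coordinate these operations cancel. In a weak coordinate the residual is first multiplied by the weak component of its key. That product has a nonzero mean, whose $p$-fold sum grows like $\varepsilon^2n^p$.

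**Proposition 4.2 (Cold start).** *Under independent access, $\rho_p^{\rm cold}\asymp\sqrt\kappa$ uniformly over $2\le p\le\infty$.*

**Mechanism.** A strong initial error leaks into the weak directions at the first token, and any fast rule amplifies the leak. One projection reduces the leak by a factor $\varepsilon$, and the optimal time falls from $\sqrt\kappa$ to $\tau$.

## 5 Markov Access and Continuous Time

Polylogarithmic learning does not need independence. We consider two models.

- *Per token*, $(X_n)$ is a fixed irreducible Markov chain.
- In the *flow model*, $(X_t)$ is a fixed irreducible continuous-time chain with unit jump rate, and the query time is an independent exponential with mean $\rho$. After rescaling time, this contains the access model of Anonymous (2027).

A rational $G$ defines a flow of the same order,
$$f_t=f_0-\int_0^th(t-t')P_{t'}f_{t'}\,dt',$$
where $h$ has Laplace transform $G(1/(1+s))$. The matched start projects along the key active at time zero.

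**Construction 5.1.** For a constant $c_0\in(0,\frac12]$, put $\nu=c_0/p$, $a=\nu(\varepsilon/\nu)^{2/p}$, and
$$1+G(z)=\frac1{1-z}\Big(\frac{1-(1-\nu)z}{1-(1-a)z}\Big)^{p-1}.$$

**Theorem 5.1 (Markov access).** *In either model there is $c_0$ such that, for $1\le p\le L$, Construction 5.1 with the matched start satisfies*
$$R(G;f)\le \frac{C\,p^2\kappa^{1/p}}{\rho}\,\|f\|^2 .$$
*For $p=\lfloor L\rfloor$ the bound is $CL^2\|f\|^2/\rho$. The chain need not be reversible.*

For example, take two keys in the flow model with $\rho=L^3$. The risk of this rule tends to zero from every unit error. The weak-direction risks of all sub-unit-gain delta flows, and of reflect–project, tend to one (Anonymous, 2027, Theorem 3.1 and Proposition 3.4).

## 6 Limitations

The lower bounds assume independent access. For other Markov chains and for flows we prove only upper bounds.

The lower bounds concern constant scalar weights, with the query applied to the same memory at which residuals are computed. They do not cover token-dependent gates, separate read-outs, or updates that use inner products between keys, such as that of Needell & Ward (2013).

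The target is noiseless, the query is reconstruction, and the dictionary is fixed as $\varepsilon\to0$. The $o(1)$ terms involve iterated logarithms, so the constant $2/\pi^2$ is not a prediction at practical separations.

## 7 Conclusion

On nearly collinear keys under independent access, and after one projection, each additional order of momentum improves the exponent of the learning time. Sampling noise stops the improvement at $\log^2\kappa/\log\log\kappa$ tokens. For isotropic dictionaries the whole optimal risk curve is explicit, and one rule attains it asymptotically at every query rate.

## A Auxiliary Results

Appendices A and B assume independent access.

### A.1 An exact risk identity

Let $\bar P=\mathbb EP_n$ have eigenvalues $\lambda_0\ge\dots\ge\lambda_{d-1}$ and orthonormal eigenvectors $e_i$. Let $\sigma_1\ge\dots\ge\sigma_{d-1}$ be the eigenvalues of $\Sigma$. Put $\Delta_n=P_n-\bar P$ and
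$$R_i=\mathbb E(e_i^\top f_N)^2,\qquad R_{\rm w}=\sum_{i\ge1}R_i,\qquad V_i=\mathbb E(e_i^\top\Delta_Nf_N)^2 .$$

**Lemma A.1 (Key geometry).** *We have $e_0=e_{\rm s}+O(\varepsilon)$, $\lambda_0=1-O(\varepsilon^2)$, and $\lambda_i=\varepsilon^2(\sigma_i+O(\varepsilon))$ for $i\ge1$. If the risk is finite, then*
$$c\varepsilon\sqrt{R_{\rm w}}-C\varepsilon^2\sqrt{R_0}\ \le\ \sqrt{V_0}\ \le\ C\varepsilon\sqrt{R_{\rm w}}+C\varepsilon^2\sqrt{R_0}.$$
*The same bounds hold for $V_i$, $i\ge1$, with $R_0$ and $R_{\rm w}$ exchanged.*

*Proof.* Since $\bar P=e_{\rm s}e_{\rm s}^\top+O(\varepsilon)$, we may take $e_0=e_{\rm s}+O(\varepsilon)$. Write a random key as $k=k_\parallel e_0+\varepsilon\tilde u$ with $\tilde u\perp e_0$. Then $\tilde u=O(1)$ and $k_\parallel=1-O(\varepsilon^2)$.

Because $e_0$ is an eigenvector, $\mathbb Ek_\parallel\tilde u=0$, so $\mathbb E\tilde u=O(\varepsilon^2)$. Comparing the two expressions for $k-\mathbb Ek$ gives $\tilde u=(0,u-\mathbb Eu)+O(\varepsilon)$. On $e_0^\perp$ we have $\bar P=\varepsilon^2\mathbb E\tilde u\tilde u^\top$, which gives the eigenvalues.

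In the splitting $\mathbb Re_0\oplus e_0^\perp$, the matrix $\Delta_n$ has off-diagonal block $\varepsilon k_\parallel\tilde u$ and diagonal blocks $O(\varepsilon^2)$. Since $\Delta_N$ is independent of $f_N$, Minkowski's inequality gives the bounds. □

For a formal series $F$, put $\|F\|_q^2=\sum_nq^nF_n^2$, and write $\|F\|_{H^2}$ when $q=1$. Define
$$S_i=\frac1{1+\lambda_iG},\qquad A_i=(1-q)\Big\|\frac{S_i}{1-z}\Big\|_q^2,\qquad B_i=\|1-S_i\|_q^2 .$$

**Lemma A.2 (Risk identity).** *In $[0,\infty]$, with $0\cdot\infty=0$,*
$$R_i=A_i\,\mathbb E(e_i^\top f_0)^2+\lambda_i^{-2}B_iV_i. \tag{4}$$
*If the expectations defining $R_i$ and $V_i$ are restricted to $\{N\le\bar n\}$, then (4) holds with $\le$.*

*Proof.* Substitute $P_n=\bar P+\Delta_n$ in (2) and solve for the generating series:
$$\sum_n(e_i^\top f_n)z^n=\frac{S_i}{1-z}\,e_i^\top f_0-\frac{1-S_i}{\lambda_i}\sum_n(e_i^\top\Delta_nf_n)z^n .$$
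The variables $e_i^\top\Delta_nf_n$ are martingale differences, orthogonal to each other and to $f_0$. Take the second moment of the $n$th coefficient and sum with weights $(1-q)q^n$. All terms are nonnegative and the convolution factorizes. A truncated convolution is at most the full sum of one factor times the truncated sum of the other. □

### A.2 Harmonic measure

For $t>0$, let $\omega_t(dy)=t\,dy/[\pi(t^2+y^2)]$, the harmonic measure of the right half-plane at $t$. Comparing densities gives
$$\omega_t\le\max\{t/t',t'/t\}\,\omega_{t'}. \tag{5}$$
Put
$$t_0=\frac{1-\sqrt q}{1+\sqrt q}=\big(\sqrt{1+\rho}+\sqrt\rho\big)^{-2}\in\Big[\frac1{8\rho},\frac1{4\rho}\Big].$$
If $\|F\|_q<\infty$, define $\widetilde F(s)=F\big(\sqrt q\,\frac{1-s}{1+s}\big)$ for $\operatorname{Re}s>0$. Integrals below use boundary values at $s=\mathrm iy$. Parseval's identity gives
$$\|F\|_q^2=\int|\widetilde F|^2d\omega_1,\qquad (1-q)\Big\|\frac F{1-z}\Big\|_q^2=\int|\widetilde F|^2d\omega_{t_0}. \tag{6}$$
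The second formula holds because $(1-q)/|1-\sqrt q\,\zeta|^2$, for $|\zeta|=1$, is the Poisson kernel at $\sqrt q$. By (5), (6) and the triangle inequality,
$$B_i\ge t_0\big(1-\sqrt{A_i}\big)^2\qquad\text{whenever }A_i\le1. \tag{7}$$

We use two standard facts about a nonzero function $F$ in the Hardy space $H^2$ of the disc (Duren, 1970, Chapters 2–3). First, $F$ is the Poisson integral of its boundary values. Second, $\log|F|$ is integrable on the boundary and is at most its Poisson integral. If $1/F$ is also in $H^2$, applying the second fact to both functions gives equality.

### A.3 From rules to zero-free functions and back

**Lemma A.3 (Necessary condition).** *There is $c_1>0$ with the following property. Fix $\bar R<1$, and suppose $\rho\le c_1\kappa$ and $R=R(G;w)\le\bar R$ for a unit weak $w$ and either start. Then there is a zero-free analytic function $\psi$ on the right half-plane such that $\psi$ and $\varphi=\log|\psi|$ are the Poisson integrals of their boundary values, and*
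$$\ell:=-\varphi(1)=L+O(1),\qquad \int|1-\psi|^2d\omega_{t_0}\le R+O(\varepsilon),\qquad \int(\varphi+\ell)_+\,d\omega_1\le\tfrac12\log\rho+C_{\bar R}.$$
*If $G$ has order at most $p$, then $\psi$ is rational of degree at most $p$.*

*Proof. Step 1: a direction that is learned.* Under either start, $f_0=w+O(\varepsilon)$. Hence $\sum_{i\ge1}\mathbb E(e_i^\top f_0)^2=1-O(\varepsilon)$. By (4), some $i\ge1$ has $A_i\le R+O(\varepsilon)$. By (7), $B_i\ge c_{\bar R}/\rho$.

*Step 2: the noise loop.* The event $N=0$ gives $R_{\rm w}\ge1/(4\rho)$, while $R_0\le1$. So $\varepsilon^2R_0\le4c_1R_{\rm w}$. For small $c_1$, Lemma A.1 gives $V_0\ge c\varepsilon^2R_{\rm w}$, and then (4) gives $R_0\ge c\varepsilon^2B_0R_{\rm w}$. In particular $B_0<\infty$. Applying Lemma A.1 again,
$$\sqrt{V_i}\ge\varepsilon^2\sqrt{R_{\rm w}}\,\big(c\sqrt{B_0}-C\big).$$
Also $R_{\rm w}\ge c\varepsilon^{-4}B_iV_i$ by (4). Cancelling $R_{\rm w}$ yields $\sqrt{B_i}\,(c\sqrt{B_0}-C)\le C$. Hence $B_0\le C_{\bar R}\,\rho$.

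*Step 3: the function.* Put $\delta=\lambda_i/\lambda_0$ and $\Psi=\delta S_i/S_0$. Direct substitution gives
$$\Psi=1-(1-\delta)S_i,\qquad \delta/\Psi=1-(1-\delta)(1-S_0).$$
Both series have finite $q$-norm. So $\psi=\widetilde\Psi$ is zero-free and has the two Poisson representations. Moreover $\psi(1)=\delta$, and $\int|1-\psi|^2d\omega_{t_0}=(1-\delta)^2A_i$.

Since $\int(\varphi+\ell)\,d\omega_1=0$, the positive and negative parts of $\varphi+\ell$ have equal integrals. Jensen's inequality then gives
$$\int(\varphi+\ell)_+d\omega_1=\int\log_+|\delta/\psi|\,d\omega_1\le\tfrac12\log\big(1+\|\delta/\Psi\|_q^2\big)\le\tfrac12\log(2+B_0).$$
Finally, $\Psi$ is a Möbius function of $G$, so the degree is preserved. □

**Lemma A.4 (Sufficient condition).** *Let $\delta=\lambda_1/\lambda_0$. Let $\Psi$ be analytic on the unit disc with real coefficients, with $\Psi(0)=\delta$ and $\delta/\bar B\le|\Psi|<1$. Suppose that*
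$$\eta_\Psi:=\bar B^2\big(\varepsilon^2+\|\Psi\|_{H^2}^2\big)$$
*is below a small constant. For the rule (3) and $i\ge1$, with $g_i=\lambda_i/\lambda_1$,*
$$S_i=\frac{1-\Psi}{1-g_i\delta-(1-g_i)\Psi},\qquad |S_i|\le C|1-\Psi|,\qquad S_0=\frac{\delta/\Psi-\delta}{1-\delta}. \tag{8}$$
*For a unit initial error, with $I_0=A_0\,\mathbb E(e_0^\top f_0)^2$,*
$$R\le(1+C\eta_\Psi)\max_{i\ge1}A_i+C\big(1+\kappa\|\Psi\|_{H^2}^2\big)I_0. \tag{9}$$
*Under the matched start, the last term is at most $C\eta_\Psi$.*

*Proof.* The identities in (8) follow by substitution. The denominator of $S_i$ has modulus at least $g_i(1-\delta)\ge c$. This gives the bound in (8), and also $|1-S_i|\le|\Psi-\delta|/(1-\delta)$. Hence $B_i\le C\|\Psi\|_{H^2}^2$ for $i\ge1$. Since $\bar B\ge1$, (6) gives $A_0,B_0\le C\bar B^2$.

Restrict to $\{N\le\bar n\}$, so that all moments are finite. Lemma A.1 holds for the restricted moments by the same proof. With Lemma A.2,
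$$R_0\le I_0+C\bar B^2(\varepsilon^2R_{\rm w}+\varepsilon^4R_0),\qquad R_{\rm w}\le\max_{i\ge1}A_i+C\|\Psi\|_{H^2}^2(\kappa R_0+R_{\rm w}).$$
The first inequality gives $R_0\le2I_0+C\bar B^2\varepsilon^2R_{\rm w}$. Insert this into the second, absorb the term $C\eta_\Psi R_{\rm w}$, and let $\bar n\to\infty$ to obtain (9). Under the matched start, $|e_0^\top f_0|\le\|(I-P_{-1})e_0\|\le C\varepsilon$, so $I_0\le C\bar B^2\varepsilon^2$. □

## B Proofs for Independent Access

### B.1 Proof of Theorem 3.1

*Step 1: reduction.* By passing to subsequences, it suffices to treat a sequence with $\varepsilon\to0$, $\tau/\rho\to x\in[0,\infty]$ and $R\to R_\infty\in[0,\infty]$, and to prove $R_\infty\ge1-e^{-x}$. We may assume $x>0$ and $R_\infty<1$. Then $\rho=O(L^2)$, and Lemma A.3 applies. Its last bound gives $\int(\varphi+\ell)_+d\omega_1\le b$ for some $b=\log L+O(1)$. Here constants may depend on the sequence.

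*Step 2: the band is narrow.* Put $\ell'=\ell-\sqrt\ell$ and $J=\min\{1,(\varphi+\ell)_+/\ell'\}$. Checking the three ranges separated by $\varphi=-\ell$ and $\varphi=-\sqrt\ell$ gives
$$\varphi\le\max\{\varphi,-\sqrt\ell\}-\ell'(1-J). \tag{10}$$
We have $0\le J\le1$ and
$$\int J\,d\omega_1\le b/\ell'=\omega_1([-y_0,y_0]),\qquad y_0=\tan\frac{\pi b}{2\ell'}.$$
The density $d\omega_{t_0}/d\omega_1$ decreases in $|y|$. Among such functions $J$, the integral $\int J\,d\omega_{t_0}$ is therefore largest for the indicator of $[-y_0,y_0]$. Hence
$$\ell'\int(1-J)\,d\omega_{t_0}\ \ge\ D:=\frac{2\ell'}\pi\arctan\frac{t_0}{y_0}.$$
If $x<\infty$, then $t_0\sim x/(4\tau)$ and $y_0\sim\pi\log L/(2L)$, so
$$D\sim\frac{xL^2}{\pi^2\tau\log L}=\frac x2 .$$
If $x=\infty$, then $\tau t_0\to\infty$, and monotonicity in $t_0$ gives $D\to\infty$.

*Step 3: the risk.* Let $\Gamma^2=\int|\psi|^2d\omega_{t_0}+e^{-2\sqrt\ell}$. Jensen's inequality gives $\int\max\{\varphi,-\sqrt\ell\}\,d\omega_{t_0}\le\log\Gamma$. Integrating (10) against $\omega_{t_0}$ then gives $|\psi(t_0)|\le\Gamma e^{-D}$. Consequently
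$$\int|1-\psi|^2d\omega_{t_0}=1-2\operatorname{Re}\psi(t_0)+\Gamma^2-e^{-2\sqrt\ell}\ \ge\ 1-e^{-2D}-e^{-2\sqrt\ell}.$$
By Lemma A.3, $R_\infty\ge1-e^{-x}$. □

### B.2 Proof of Theorem 3.2

*Step 1: the noise is negligible.* The condition $\Psi(0)=\delta$ reads
$$\frac2{1+m}\exp\Big(-\ell_1+\frac{2\ell_1}\pi\arctan\nu\Big)=\delta .$$
Hence $\ell_1=L+O(\log L)$ and $2\ell_1\nu/\pi=\log L-2\log\log L+o(1)$.

On the right half-plane, $\arctan$ is analytic with real part in $(0,\pi/2)$, and $1/m<|(1+s)/(1+ms)|<1$. So $e^{-\ell_1}/m<|\Psi|<1$, and we may take $\bar B=3L/\log^2L$. Also
$$\|\Psi\|_{H^2}^2\le\int\frac{1+y^2}{1+m^2y^2}\,\omega_1(dy)=\frac1m .$$
Thus $\eta_\Psi=O(1/\log^2L)$. Each $A_i$, $i\ge1$, is bounded by (6) and (8). Lemma A.4 therefore gives $R\le\max_{i\ge1}A_i+o(1)$, uniformly in $\rho$.

*Step 2: the filter becomes a delay.* Pass to a sequence with $\tau/\rho\to x\in[0,\infty]$. Rescaling $y$ in (6) gives
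$$A_i=\int|S_i(z_y)|^2\,\omega_1(dy),\qquad z_y=\frac{1-t_0}{1+t_0}\cdot\frac{1-\mathrm it_0y}{1+\mathrm it_0y}.$$
Suppose $x<\infty$ and fix $y$. The value of $s$ at $z_y$ satisfies $s\sim t_0(1+\mathrm iy)$, so $2\tau s\to\xi:=x(1+\mathrm iy)/2$. Both $m$ and $1/\nu$ are $o(\tau)$, and $2\ell_1/(\pi\nu)\sim2\tau$. Hence $\Psi(z_y)\to e^{-\xi}$.

Put $\alpha_i=1-\sigma_i/\sigma_1\le\alpha$. Dominated convergence in (8) gives
$$A_i\to\int\Big|\frac{1-e^{-\xi}}{1-\alpha_ie^{-\xi}}\Big|^2\omega_1(dy).$$
For $x=0$ this is zero. For $x>0$, the fraction is $\xi$ times the Laplace transform of $t\mapsto\alpha_i^{\lfloor t\rfloor}$. By Plancherel's theorem the integral equals
$$x\int_0^\infty e^{-xt}\alpha_i^{2\lfloor t\rfloor}dt=\frac{1-e^{-x}}{1-\alpha_i^2e^{-x}}\le\frac{1-e^{-x}}{1-\alpha^2e^{-x}} .$$

*Step 3: early queries.* Suppose $x=\infty$. The function $\frac2\pi\operatorname{Re}\arctan(s/\nu)$ is the harmonic measure of $\{|y|>\nu\}$ at $s$. For a given $\operatorname{Re}s$, it is smallest when $s$ is real. Since $|z|\le\sqrt q$ implies $\operatorname{Re}s\ge t_0$, on that disc
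$$|\Psi|\le\exp\Big(-\frac{2\ell_1}\pi\arctan\frac{t_0}\nu\Big)\to0 .$$
Hence $A_i\to1$, as required. □

### B.3 Proof of Theorem 4.1

Put $\Lambda=\log(p\kappa^{1/p})$. For $1\le p\le L$ we have $\log L\le\Lambda\le\log(L\kappa)$ and $\tau_p\le2p^2\kappa^{1/p}\le C\kappa$.

*Step 1: reductions for the lower bound.* Suppose a rule of order at most $p$ has worst-case risk at most $\frac12$. We may assume $\rho\le\min\{c_1\kappa,\,p^2\kappa^{1/p}\}$, since otherwise $\rho\ge c\tau_p$ already. If $p\ge L/5$, then $\tau_p\le C\tau$ and Theorem 3.1 suffices. So let $p<L/5$. Lemma A.3 gives a rational $\psi$ of degree at most $p$ with
$$\int|1-\psi|^2d\omega_{t_0}\le0.6,\qquad \int(\varphi+\ell)_+d\omega_1\le2\Lambda,\qquad 4p<\ell .$$

*Step 2: two intervals.* The first bound gives $|\psi(t_0)|>\frac15$ and $\int\varphi_+d\omega_{t_0}\le\int|\psi-1|\,d\omega_{t_0}\le1$. Hence $\int\varphi_-d\omega_{t_0}\le1+\log5<3$. By (5),
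$$\varphi(t)\ge-3t/t_0\quad(t\ge t_0),\qquad \varphi(t)\le-\ell+2\Lambda/t\quad(0<t\le1).$$
Put $t_1=pt_0$ and $t_2=\min\{1,2\Lambda/p\}$, and recall that $\varphi(1)=-\ell$. Then $\varphi\ge-3p$ on $[t_0,t_1]$, and $\varphi\le p-\ell<-3p$ on $[t_2,1]$. The intervals are therefore disjoint. Since $t_0<1$, we get $t_1<t_2$.

*Step 3: counting poles.* Up to a constant, $\psi$ is a ratio of products of factors $s+\beta$ with $\operatorname{Re}\beta\ge0$, with at most $p$ factors in the denominator. For $t>0$, the modulus $|t+\beta|$ is nondecreasing and $|t+\beta|/t$ is nonincreasing. Therefore
$$\ell-4p\le\varphi(t_1)-\varphi(t_2)\le p\log(t_2/t_1).$$
It follows that
$$8\rho\ \ge\ 1/t_0\ \ge\ p\,e^{\ell/p-4}/t_2\ \ge\ c\,\tau_p .$$

*Step 4: the rule for the upper bound.* Let $\delta=\lambda_1/\lambda_0$ and $\vartheta=\delta^{1/p}$, so that $\vartheta\asymp\kappa^{-1/p}$ and $\vartheta\le e^{-1/2}$. Put $\nu=\frac18\min\{1,\Lambda/p\}$, and define $a$ by $a/(1+a)=\vartheta\nu/(1+\nu)$. Then $\vartheta\nu/2\le a\le\vartheta\nu$. Use (3) with
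$$\Psi(z)=\Big(\frac{1+s/\nu}{1+s/a}\Big)^p=\delta\left(\frac{1-\frac{1-\nu}{1+\nu}z}{1-\frac{1-a}{1+a}z}\right)^{p},\qquad s=\frac{1-z}{1+z}. \tag{11}$$
This rule has order $p$. We have $(a/\nu)^p<|\Psi|<1$, so we may take $\bar B=(1+\nu)^p\le e^{\Lambda/8}$.

At $s=\mathrm iy$ with $|y|\ge\sqrt a$, we have $|\Psi|^2\le(a+\vartheta^2)^p\le\vartheta^p=\delta$. Hence $\|\Psi\|_{H^2}^2\le\sqrt a+\delta$. Since $a\le C\Lambda e^{-\Lambda}$,
$$\eta_\Psi\le C\sqrt\Lambda\,e^{-\Lambda/4}+C(L\kappa)^{1/4}/\kappa\to0$$
uniformly in $p$.

*Step 5: its risk.* By (11), $\Psi$ has nonnegative coefficients summing to one. The coefficients of $(1-\Psi)/(1-z)$ are the tail probabilities of this distribution. They lie in $[0,1]$ and sum to $\Psi'(1)\le p/(2a)$. By (6) and (8),
$$A_i\le C(1-q)\,p/a\le C\tau_p/\rho\qquad(i\ge1). \tag{12}$$
Lemma A.4 gives $R\le C\tau_p/\rho+o(1)$, so $\rho_p\le C\tau_p$. □

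### B.4 Proof of Proposition 4.2

*Lower bound.* Suppose the cold-start risk is at most $\frac12$ from every unit error. Starting from $e_1$, (4) gives $A_1\le\frac12$, so $B_1\ge c/\rho$ by (7). Starting from $e_0$, the event $N=0$ gives
$$V_1\ge(1-q)\,\mathbb E(e_1^\top\Delta_0e_0)^2\ge c\varepsilon^2/\rho .$$
Now (4) gives $\frac12\ge\lambda_1^{-2}B_1V_1\ge c\kappa/\rho^2$.

*Upper bound.* Use (11) with $p=2$. Then $\nu=\frac18$, $a\asymp\varepsilon$ and $\bar B\le2$. Bounding one of the two factors by one gives $\|\Psi\|_{H^2}^2\le a/\nu^2\le C\varepsilon$.

By (11), $\delta/\Psi$ has a uniformly bounded derivative on the closed unit disc and equals $\delta$ at $z=1$. Hence $|S_0|\le C|1-z|$ by (8), and $A_0\le C/\rho$. Now (9) and (12) give $R\le C\sqrt\kappa/\rho$. □

## C Proof for Markov Access

We prove Theorem 5.1 in both models at once, for $\|f\|=1$. Constants $C$ do not depend on $c_0$ until it is fixed in Step 5.

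Signals live on a finite horizon whose length is a multiple of $K^2$. Their norms and inner products are those of $\ell^2$ or $L^2$ on that horizon, and $|\cdot|$ is the Euclidean norm at one time.

Let $Z$ be the unit delay per token, and convolution with $e^{-t}$ for flows. Let $\mathcal I$ be the running sum, including the current term, or the running integral. Then $(1-Z)^{-1}=\mathcal I$ per token, and $(1-Z)^{-1}=\mathcal I+1$ for flows. By Parseval's identity and causality, a rational function of $Z$ has operator norm at most its supremum on the unit disc. In both models the error signal equals $f_0-G(Z)[Pf]$.

*Step 1: filter bounds.* Write $S=1/(1+G)=(1-z)\Theta$, where
$$\Theta=\Big(1-\frac{(\nu-a)z}{1-(1-\nu)z}\Big)^{p-1}.$$
For small $\varepsilon$ we have $\varepsilon<\nu$, so $a<\nu$. Each factor of $\Theta$ maps the unit disc onto the disc with real diameter $[a/\nu,(2-a)/(2-\nu)]$, so it has modulus at most $1+\nu$. Also $|1-z|\le2|1-(1-\nu)z|$. Telescoping the product gives
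$$|\Theta|\le2,\qquad |S-(1-z)|\le4c_0 .$$
The constant signal $\mathbf 1$ has $\|(1-Z)\mathbf 1\|\le1$, so $\|S(Z)\mathbf 1\|\le2$.

Put $\gamma=\varepsilon^2/\Theta(1)=a\nu$. Then $\nu^2\kappa^{-1/p}\le\gamma\le c_0$, and
$$\frac{\varepsilon^2}{S}=\frac{\gamma D}{1-z},\qquad D=\frac{\Theta(1)}\Theta .$$
The function $D$ is a probability generating function with mean at most $(p-1)/a$. Hence $|(1-D)/(1-z)|\le(p-1)/a$.

*Step 2: exact equations.* Split the error signal as $(x,w)$ along $e_{\rm s}$ and its complement. Let $u$ be the signal $u_{X_n}$ or $u_{X_t}$, and put
$$r=\frac{x/\varepsilon+u^\top w}{1+\varepsilon^2|u|^2},\qquad g=ur,\qquad y=w-\varepsilon^2g .$$
The projected error is $(\varepsilon r,\varepsilon^2g)$. So $x=x_0-\varepsilon G(Z)r$ and $w=w_0-\varepsilon^2G(Z)g$, and by definition $r=x/\varepsilon+u^\top y$. These combine to
$$r=S(Z)\big[u^\top y+x_0/\varepsilon\big],\qquad y=w_0-\gamma D(Z)(1-Z)^{-1}g. \tag{13}$$
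The matched start gives $|x_0|\le C\varepsilon$ and $|w_0|\le1$.

*Step 3: energy.* Let $\bar y=w_0-\gamma\mathcal Ig$, $Y=\|\bar y\|$ and $\chi=u^\top\bar y$. By Step 1 and (13),
$$\|r\|+\|g\|\le C(\|y\|+1),\qquad \|y-\bar y\|\le\gamma\Big(\frac{p-1}a+1\Big)\|g\|\le c_0\|g\| .$$
For small $c_0$ it follows that
$$\|y\|+\|r\|+\|g\|\le C(Y+1),\qquad \|r-(1-Z)\chi\|\le Cc_0Y+C. \tag{14}$$
Telescoping or differentiating $|\bar y|^2$ gives $2\gamma\langle\bar y,g\rangle\le|w_0|^2\le1$. Also $\langle\bar y,g\rangle=\langle\chi,r\rangle$. Since $\|Z\chi\|\le\|\chi\|$, we have $2\langle\chi,(1-Z)\chi\rangle\ge\|(1-Z)\chi\|^2$. With (14), on every path,
$$\|(1-Z)\chi\|^2\le1/\gamma+Cc_0Y^2+CY. \tag{15}$$

*Step 4: excitation.* Split the horizon into blocks $I$ of length $K^2$, and let $\|\cdot\|_I$ be the norm on a block. Let $\bar y_I$ be the value of $\bar y$ just before $I$, with $\bar y_I=w_0$ for the first block. This value is determined by the past, and $\|\bar y-\bar y_I\|_I\le C\gamma\|g\|_I$.

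The formula for $(1-Z)^{-1}$ shows that on $I$ the signal $\chi$ is within $C\|(1-Z)\chi\|_I$ of a constant signal. Hence
$$\min_{b\in\mathbb R}\|u^\top\bar y_I-b\|_I^2\le C\|(1-Z)\chi\|_I^2+C\gamma^2\|g\|_I^2 .$$
By irreducibility, conditionally on the past, the chain spends at least one unit of time in every state during $I$ with probability at least $c$. On that event the left side is at least $\bar y_I^\top\Sigma\bar y_I$. Taking expectations and summing over blocks gives
$$\mathbb EY^2\le C\,\mathbb E\|(1-Z)\chi\|^2+C\gamma^2\,\mathbb E\|g\|^2. \tag{16}$$

*Step 5: conclusion.* Combining (14)–(16) with $\gamma\le c_0$,
$$\mathbb EY^2\le C/\gamma+Cc_0\,\mathbb EY^2+C\,\mathbb EY .$$
All signals are bounded on a finite horizon, so $\mathbb EY^2<\infty$. Fixing $c_0$ small gives $\mathbb EY^2\le C/\gamma$, independently of the horizon.

Since $x=\varepsilon(r-u^\top y)$ and $w=y+\varepsilon^2g$, (14) shows that the expected squared error, summed or integrated over all time, is at most $C/\gamma\le Cp^2\kappa^{1/p}$. The query time has mass function or density at most $1/\rho$, which proves the theorem. □

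## D Extended Related Work

**Multistep methods.** Arjevani et al. (2015) prove a $\kappa^{1/p}$ lower bound for stationary $p$-step methods through the expected iterate. Their matching schemes for $p\ge3$ need an expensive precomputation, and they also give an efficient $\kappa^{1/3}$ scheme under large spectral gaps. Wu et al. (2024) derive optimal deterministic methods from gain-margin theory. Mohammadi et al. (2022) trade speed against additive noise for two-step methods. This paper adds matching mean-square bounds for every order on nearly collinear keys under independent single-sample access, with the transient included.

**Stochastic methods with memory.** Kidambi et al. (2018) and Morwani et al. (2026) give limits on stochastic heavy-ball momentum. The closest framework is that of Yarotsky & Velikanov (2024) and Yarotsky (2025), who represent stationary rules of arbitrary memory by analytic functions and improve power-law loss exponents by a factor of up to two. Lemma A.2 is a discounted analogue of their signal–noise expansion, and of the mean-square stability criteria of Willems & Blankenship (1971). This paper adds an asymptotically exact optimization over the whole class for isotropic nearly collinear keys.

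**Feedback and noise shaping.** Parametrizing the simultaneous stabilizers of two systems by a zero-free function is classical (Vidyasagar, 1985). So are logarithmic integral constraints on feedback (Bode, 1945; Freudenberg & Looze, 1985) and the passivity method of Appendix C (Desoer & Vidyasagar, 1975). Our constructions borrow the idea of repeated differencing, with an order that grows with the required accuracy, from sigma-delta quantization (Güntürk, 2003). The key geometry, the random query and the matched start come from Anonymous (2027). This paper adds the noise-loop constraint of Lemma A.3 and the sharp delay $\tau$ that it forces.
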